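# Certain Answers under Matching Dependencies Can Require Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertossi, Kolahi and Lakshmanan define the certain answer to a query under matching dependencies as the greatest lower bound of its answers on all clean instances. They give a fixed setting in which membership of a tuple in the certain answer is coNP-complete. We determine how hard this problem can be when similarity tests, matching functions, and greatest lower bounds of two values are computable in polynomial time. Its data complexity is then always in 2EXPTIME. It is 2EXPTIME-complete for two fixed dependencies and a select-project query when values are matched by congruence closure, although every chase sequence takes polynomial time. With unification of possibly cyclic records, the same problem is EXPSPACE-complete. If least upper and greatest lower bounds of whole lists of values take polynomial time, the worst case drops to coNEXPTIME, and matching by integer hulls attains it. The lattices in these lower bounds are not distributive; for distributive ones the problem is in EXPTIME. We also construct instances on which every nontrivial under-approximation of the certain answer has doubly exponential size.

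## 1. Introduction

A matching dependency (MD) requires two attribute values to be identified whenever their tuples are similar on specified attributes [10, 11]. Bertossi, Kolahi and Lakshmanan [6] turned MDs into a cleaning procedure by equipping each domain with a *matching function*, the least upper bound operation of a lattice of values. A chase applies these functions until no dependency is violated. It stops after polynomially many steps, but different orders of steps may give different *clean instances*. The *certain answer* to a query is the greatest lower bound of its answers on all of them.

This definition differs from the usual intersection of answers in one respect that is central here. A certain answer may contain values that occur neither in the dirty instance nor in any clean one.

**Example 1.** In the instance below, two keys $K$ are similar if they are equal or are consecutive integers. Tuples with similar keys must be matched on both $K$ and $V$. Matching different integer keys gives $\top$. Matching on $V$ gives the smallest arithmetic progression containing the arguments, and $\bot$ is the empty set.

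| $K$ | $V$ |
|---|---|
| 4 | $\{0\}$ |
| 5 | $\bot$ |
| 6 | $\{1\}$ |
| 8 | $\{3\}$ |
| 9 | $\bot$ |
| 10 | $\{5\}$ |

We ask for the $V$-value of the tuples with key $\top$. The chase must match key 5 with 4 or 6, and key 9 with 8 or 10. It can therefore produce any of $3\mathbb Z$, $5\mathbb Z$, $1+2\mathbb Z$ and $1+4\mathbb Z$, and every other outcome contains one of these. The certain answer is their intersection, $45+60\mathbb Z$. No chase sequence produces this value. ■

Theorem 3 of [6] gives fixed MDs and a fixed query for which it is coNP-complete to decide whether a tuple belongs to the certain answer. Since the chase is short, one might expect coNP to be close to the worst case. We show that the worst case is doubly exponential time. The difficulty lies in deciding whether a tuple is *as informative as possible*. In all our hard settings, the weaker question of whether a tuple is dominated by the certain answer remains in coNP.

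Later work specified the clean instances by answer set programs [4] and found further cases with a single clean instance [3]. Intractability has also been studied under a semantics without matching functions [5]. The lower bounds that we know of for the semantics of [6] all lie within the polynomial hierarchy. For databases with nulls, certain answers based on greatest lower bounds were developed by Libkin [18] and are known to be potentially very large [1, 2]. Those results concern a different information order and a different class of possible worlds.

Our results are as follows. All bounds are for data complexity, and all assume that similarity tests and the two binary lattice operations take polynomial time.

- Certain answers can always be computed in doubly exponential time. Membership is 2EXPTIME-complete for two MDs and a select-project query when the matching function is congruence closure. It is EXPSPACE-complete for the same MDs and query when the matching function is unification of possibly cyclic records.
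- If both lattice operations take polynomial time on whole lists, membership is in coNEXPTIME. This bound is attained by four MDs and a union of three select-project queries, with integer hulls as the matching function.
- For distributive lattices, membership is in EXPTIME. The doubly exponential lower bound therefore requires a non-distributive domain.
- A certain answer can have doubly exponentially many tuples. It can also be a single value different from $\bot$ all of whose lower bounds, except $\bot$, have doubly exponential size. This limits any improvement of the under-approximation in [6], with no complexity-theoretic assumption.

Section 2 recalls the framework, and Section 3 gives the upper bounds. Section 4 describes the dependencies used for the lower bounds, which follow in Sections 5 and 6. Section 7 treats size and approximation, and Section 8 concludes. The proofs are in the appendix.

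## 2. Background

We use the framework of [6]. The domain of each attribute is a lattice with order $\preceq$ and least element $\bot$. It carries a reflexive and symmetric similarity relation $\approx$. We write $\vee$ for the least upper bound (lub), which is the matching function, and $\wedge$ for the greatest lower bound (glb). Tuples of an instance have identifiers, and a *cell* is a tuple identifier together with an attribute.

An MD has the form
$$R_1[X_1]\approx R_2[X_2]\ \rightarrow\ R_1[A_1]\rightleftharpoons R_2[A_2],$$
where corresponding attributes have the same domain. It is *applicable* to an $R_1$-tuple $t_1$ and an $R_2$-tuple $t_2$ if $t_1[X_1]\approx t_2[X_2]$ componentwise and $t_1[A_1]\neq t_2[A_2]$. *Enforcing* it replaces the last two values by their lub. Let $\Sigma$ be a finite set of MDs. An instance is *$(D_0,\Sigma)$-clean* if it is reached from $D_0$ by enforcing MDs of $\Sigma$, and no MD of $\Sigma$ is applicable in it.

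Queries are relational algebra expressions. They may also use the relaxed selections of [6]: $\sigma_{a\preceq A}$ keeps the tuples with $a\preceq t[A]$, and $\sigma_{A_1\Join_\preceq A_2}$ keeps those with $t[A_1]\wedge t[A_2]\neq\bot$. For a fixed query $\mathcal Q$, the answer $\mathcal Q(D)$ is built from values of $D$, and its cardinality is polynomial in the number of tuples of $D$. We identify a unary tuple with its value.

Tuples are ordered componentwise. For sets of tuples, $I\sqsubseteq J$ means that each tuple of $I$ lies below some tuple of $J$. A set is *reduced* if its tuples are pairwise incomparable. The *certain answer* is the reduced set
$$\mathit{Cert}_{\mathcal Q}(D_0)=\mathit{glb}_\sqsubseteq\{\mathcal Q(D)\mid D\text{ is }(D_0,\Sigma)\text{-clean}\}.$$

To discuss complexity, we must fix the cost of the built-in operations. We assume that each value has exactly one encoding as a string, and that encodings are recognizable in polynomial time.

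**Definition 1.** A domain is *polynomial* if $\approx$ and the binary operations $\vee$ and $\wedge$ are computable in polynomial time. It is *strongly polynomial* if, in addition, the lub and the glb of a nonempty list of values are computable in time polynomial in the total length of the list. ■

For example, finite sets under union and integer intervals under interval hull are strongly polynomial, given a polynomial-time similarity test.

**Definition 2.** Fix a schema with its domains, a set $\Sigma$ of MDs, and a query $\mathcal Q$. The problem $\mathrm{CERT}(\Sigma,\mathcal Q)$ is to decide, given $D_0$ and a tuple $t$, whether $t\in\mathit{Cert}_{\mathcal Q}(D_0)$. ■

Throughout, $n$ is the size of the input, and hardness is under polynomial-time many-one reductions.

## 3. Upper Bounds for Certain Answers

Call a tuple $t$ *covered* if, for every clean instance $D$, it lies below some tuple of $\mathcal Q(D)$. A *selector* $f$ picks a tuple $f(D)\in\mathcal Q(D)$ for every clean instance $D$. Put $u_f=\bigwedge_D f(D)$.

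**Lemma 1.** A tuple is covered iff it lies below $u_f$ for some selector $f$. The certain answer is the set of maximal covered tuples, which is also the set of maximal tuples among the $u_f$. ■

The next proposition is a quantitative form of the termination theorem of [6].

**Proposition 1.** Every chase sequence from $D_0$ has at most $n^2$ steps, and at most $2^{n^2}$ instances are reachable. Each of their values is a lub of values of $D_0$. If the domains are polynomial and lubs of lists take polynomial time, then every chase sequence takes polynomial time, and deciding whether a tuple is covered is in coNP. ■

The last sentence applies to every setting used in our lower bounds. Maximality is harder to test, because $u_f$ is a glb of exponentially many tuples and there may be doubly exponentially many selectors.

**Theorem 1.** Fix $\Sigma$ and $\mathcal Q$ over polynomial domains.

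(a) $\mathit{Cert}_{\mathcal Q}(D_0)$ is computable in time $2^{2^{n^{O(1)}}}$. In particular, $\mathrm{CERT}(\Sigma,\mathcal Q)$ is in 2EXPTIME.

(b) If all domains are strongly polynomial, $\mathrm{CERT}(\Sigma,\mathcal Q)$ is in coNEXPTIME.

(c) If all domains are distributive, $\mathrm{CERT}(\Sigma,\mathcal Q)$ is in EXPTIME. ■

We will show that (a) and (b) are optimal.

## 4. Choices Made by the Chase

Our lower bounds use the dependencies of Example 1. The way they force a choice is adapted from the clause gadget in the coNP-hardness proof of [6].

The schema is $R(K,V_1,\dots,V_r)$. The domain of $K$ is the *flat* lattice $\mathbb N\cup\{\bot,\top\}$, in which distinct integers are incomparable. Two keys are similar if they are equal or are consecutive integers. This domain is strongly polynomial. The attributes $V_j$ share a lattice $L$, with equality as similarity. Let $\Sigma_r$ consist of the $r+1$ MDs
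$$R[K]\approx R[K]\ \rightarrow\ R[A]\rightleftharpoons R[A],\qquad A\in\{K,V_1,\dots,V_r\},$$
and let
$$\mathcal Q_r=\bigcup_{j=1}^r\pi_{V_j}\,\sigma_{K=\top}(R).$$
The selection is equivalent to $\sigma_{\top\preceq K}$, so $\mathcal Q_r$ is $\sqsubseteq$-monotone.

An *option* is a pair $(i,b)$ with $1\le i\le m$ and $b\in\{0,1\}$. A vector $\alpha\in\{0,1\}^m$ *chooses* the options $(i,\alpha_i)$. Suppose that a family $g$ of values $g^1_{i,b},\dots,g^r_{i,b}\in L$ is given, with $r$ values for each option. The instance $D_g$ has the tuples
$$t_*=(\top,\bot,\dots,\bot),\qquad t_i=(4i+1,\bot,\dots,\bot),\qquad t_{i,b}=(4i+2b,\,g^1_{i,b},\dots,g^r_{i,b}).$$
Put $g^j_\alpha=\bigvee_i g^j_{i,\alpha_i}$. We omit the index $j$ when $r=1$.

**Lemma 2.** In each $(D_g,\Sigma_r)$-clean instance $D$, the tuples with key $\top$ have a common $V_j$-value $v^j_D$, for every $j$. Moreover:

1. For every $\alpha$ there is a clean $D$ with $v^j_D=g^j_\alpha$ for all $j$.
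2. For every clean $D$ there is an $\alpha$ with $g^j_\alpha\preceq v^j_D$ for all $j$.

Hence a value $a$ is covered iff for every $\alpha$ there is a $j$ with $a\preceq g^j_\alpha$. For $r=1$ the certain answer is $\{G\}$, where
$$G=\bigwedge_{\alpha\in\{0,1\}^m}\ \bigvee_{i=1}^m g_{i,\alpha_i}.\tag{1}$$
■

In a distributive lattice, (1) simplifies to $\bigvee_i(g_{i,0}\wedge g_{i,1})$. In the lattices considered next, its $2^m$ terms can enforce exponentially many separate conditions.

## 5. Matching by Unification and Congruence Closure

Nested records with shared or cyclic references are commonly merged by unification [7]. Collections of expressions with known equalities between subexpressions are merged by congruence closure [19]. We describe both kinds of value as automata.

### 5.1 The lattices

We use ground terms over one constant $\epsilon$ and countably many unary and binary symbols, encoded as strings.

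**Definition 3.** An *automaton* $A$ has a finite set of states, a subset of final states, and finitely many transitions $f(p_1,\dots,p_k)\to p$, no two with the same left side. We write $A(u)$ for the state to which a term $u$ evaluates, if there is one. The language $\mathcal L(A)$ consists of the terms that evaluate to a final state.

A state is *useful* if it equals $A(u)$ for a subterm $u$ of a term in $\mathcal L(A)$. The automaton is *trim* if all its states are useful. A *homomorphism* is a map on states that preserves transitions and final states.

The domain $\mathbf T$ consists of the trim automata up to isomorphism, with $A\preceq B$ iff there is a homomorphism from $A$ to $B$. The domain $\mathbf W\subseteq\mathbf T$ consists of those that use no binary symbol. ■

A member of $\mathbf T$ stores a set of expressions, and subexpressions that evaluate to the same state are known to be equal. A nonempty member of $\mathbf W$ is a record. Its root is $A(\epsilon)$, its unary symbols are field names, and its final states mark the paths that carry data. Trimness says that subrecords leading to no data are omitted. For $\mathbf W$ we write terms as words, read from the root.

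**Proposition 2.** $\mathbf T$ is a lattice, and $\mathbf W$ is a sublattice. The lub is disjoint union followed by congruence closure, which on $\mathbf W$ is unification. The glb is the useful part of the product automaton. Both domains are polynomial, and lubs of lists take polynomial time. Furthermore, $\mathcal L(A\wedge B)=\mathcal L(A)\cap\mathcal L(B)$, and $A=\bot$ iff $\mathcal L(A)=\emptyset$. ■

**Example 2.** In record $A$, the fields *home* and *office* lead to the same subrecord, which has data under *street*. Record $B$ consists of the single path *home.zip*, and record $C$ of the single path *office.zip*. The unification $A\vee B$ has data under *office.zip*, so $C\wedge(A\vee B)=C$. However, $C\wedge A=C\wedge B=\bot$. Thus $\mathbf W$ is not distributive. ■

### 5.2 Complexity of certain answers

**Theorem 2.** $\mathrm{CERT}(\Sigma_1,\mathcal Q_1)$ is 2EXPTIME-complete for $L=\mathbf T$ and EXPSPACE-complete for $L=\mathbf W$. In both cases, hardness holds for the fixed tuple $\bot$. ■

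The proof builds on the classical simulation of a machine by an intersection of automata, each checking part of the tape. This is due to Kozen [17] for words; for trees see [12, 23]. We need exponentially many automata, and they must all arise as lubs from a polynomial-size family of values. We start from a machine model in which each instruction involves at most one address bit.

**Definition 4.** A *memory program* $M$ has an address length $m\ge2$, given in unary, an alphabet $\Gamma$ with blank $\Box$, a finite set $C$ of control states containing $q_{\rm start}$ and $q_{\rm goal}$, and a finite set of rules. A *configuration* is a triple $(q,h,\mu)$ with $q\in C$, address $h\in\{0,1\}^m$, and memory $\mu:\{0,1\}^m\to\Gamma$. There are two kinds of operation:

- $\mathrm{flip}(i,b)$ requires $h_i=b$ and changes $h_i$ to $1-b$.
- $\mathrm{put}(a,a')$ requires $\mu(h)=a$ and changes $\mu(h)$ to $a'$.

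The configuration with state $q_{\rm start}$, address $0^m$ and blank memory is *derivable*. A unary rule $(q,o,q')$ derives from $(q,h,\mu)$ the result of operation $o$, with new state $q'$, provided the requirement of $o$ holds. A binary rule $(q_1,q_2,q')$ derives $(q',h,\mu)$ from $(q_1,h,\mu)$ and $(q_2,h,\mu)$. The program *succeeds* if some configuration with state $q_{\rm goal}$ and blank memory is derivable. ■

**Lemma 3.** Deciding whether a memory program succeeds is 2EXPTIME-hard. Without binary rules it is EXPSPACE-hard. ■

For each address $\alpha$ we define an automaton $B_\alpha$, not necessarily trim. It remembers the control state, the content of cell $\alpha$, and the Hamming distance from $\alpha$ to the current address. The distance tells the automaton when its cell is being accessed, and updating it requires only one bit of $\alpha$.

Take new control states $c_0,\dots,c_{m-1}$, and put $c_m=q_{\rm start}$. All $B_\alpha$ have the same states $P$ and final states $F$:
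$$P=\big((C\cup\{c_0,\dots,c_{m-1}\})\times\{0,\dots,m\}\times\Gamma\big)\cup\{z\},$$
$$F=\{(q_{\rm goal},d,\Box)\mid 0\le d\le m\}\cup\{z\}.$$
The extra state $z$ is used later. Put $p_0=(c_0,0,\Box)$. The symbols are $\epsilon$, unary symbols $\mathsf{init}_1,\dots,\mathsf{init}_m$, and a unary or binary symbol $\rho$ for each unary or binary rule $\rho$. Each transition below is included for all $d$ and $x$ for which its states belong to $P$.

The set $\Delta$ contains:

- $\epsilon\to p_0$.
- For $\rho=(q,\mathrm{put}(a,a'),q')$: $\rho((q,0,a))\to(q',0,a')$, and $\rho((q,d,x))\to(q',d,x)$ for $d>0$.
- For $\rho=(q_1,q_2,q')$: $\rho((q_1,d,x),(q_2,d,x))\to(q',d,x)$.

For each option $(i,b)$, the set $\Delta_{i,b}$ contains:

- $\mathsf{init}_i((c_{i-1},d,\Box))\to(c_i,d+b,\Box)$.
- For $\rho=(q,\mathrm{flip}(i,b),q')$: $\rho((q,d,x))\to(q',d+1,x)$.
- For $\rho=(q,\mathrm{flip}(i,1-b),q')$: $\rho((q,d,x))\to(q',d-1,x)$.

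The transitions of $B_\alpha$ are $\Delta\cup\bigcup_i\Delta_{i,\alpha_i}$. Each symbol takes its transitions from just one of these sets, so $B_\alpha$ is deterministic.

**Lemma 4.** $M$ succeeds iff $\bigcap_\alpha\mathcal L(B_\alpha)\ne\emptyset$. A term in the intersection yields a successful derivation with one step for each occurrence of a rule symbol. ■

It remains to turn the sets $\Delta_{i,b}$ into values that the matching function assembles correctly. Values are only defined up to isomorphism, so we must add names that force corresponding states to be identified. A name present in every $g_\alpha$ could survive in the glb and allow spurious terms. We therefore arrange that any two chosen options share a name for each state, while no name is present for all $\alpha$.

A *link* is a set $\{(i,b),(i',b')\}$ of two options with $i\ne i'$. Take new unary symbols $\mathsf{name}_{p,\lambda}$ for each $p\in P$ and each link $\lambda$, and $\mathsf{keep}_\ell$ for each option $\ell$. The automaton $g_\ell$ has states $P$, final states $F$, and transitions
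$$\Delta\ \cup\ \Delta_\ell\ \cup\ \{\mathsf{name}_{p,\lambda}(p_0)\to p\mid p\in P,\ \ell\in\lambda\}\ \cup\ \{\mathsf{keep}_\ell(p)\to z\mid p\in P\}.$$

**Lemma 5.** Each $g_\ell$ belongs to $\mathbf T$, and to $\mathbf W$ if $M$ has no binary rules. For this family, the value $G$ in (1) satisfies $\mathcal L(G)=\bigcap_\alpha\mathcal L(B_\alpha)$. ■

Thus $\bot$ belongs to the certain answer exactly when $M$ fails. The lower bounds do not depend on the particular form of $\Sigma_1$.

**Proposition 3.** Both lower bounds of Theorem 2 also hold in each of the following settings.

(a) There is one unary relation, one MD, and the identity query. The domain is the product of the flat lattice and $L$.

(b) There are three MDs and a select-project query, and every similarity relation is equality. The domains are the flat lattice and $L$. ■

## 6. Matching by Integer Hulls

In $\mathbf T$ and $\mathbf W$, the glb of a list can be exponentially larger than the list. We now show that excluding such growth does not bring the problem back to coNP. The choice of a selector is a second source of hardness.

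Consider integer vectors with finite support over a countable set of coordinates. A *grid* is either the empty set or a coset $a+H$ of a finitely generated group $H$ of such vectors. Let $\mathbf G$ be the set of grids, ordered by inclusion. The matching function returns the smallest grid containing its arguments, which we call their *integer hull*. This extends the matching function of Example 1 to vectors. The lattice is known in program analysis as the domain of linear congruences [13].

**Proposition 4.** $\mathbf G$ is a strongly polynomial domain, with $\bot=\emptyset$ and with intersection as glb. ■

**Theorem 3.** $\mathrm{CERT}(\Sigma_3,\mathcal Q_3)$ is coNEXPTIME-complete for $L=\mathbf G$. Hardness holds for the fixed tuple $\bot$. ■

We use Succinct 3SAT, which is NEXPTIME-complete [20, Chapter 20]. Its input is a circuit that maps the binary number of a clause to the three literals of that clause, with variables numbered in binary. The question is whether the resulting formula $\Phi$ is satisfiable.

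We encode truth assignments by residues modulo primes, an idea of Stockmeyer and Meyer [24]. Following Haase [14], we index exponentially many variables by primes between consecutive cubes. By Ingham's theorem [15], there is a constant $v_0$ such that $[v^3,(v+1)^3)$ contains a prime for every integer $v\ge v_0$. Shift the variable numbers so that all are at least $v_0$. A prime in $[v^3,(v+1)^3)$ is said to *stand for* variable $v$.

A *test* is a tuple $(p_1,s_1,p_2,s_2,p_3,s_3)$ obtained from a clause of $\Phi$ as follows. The number $p_j$ is any prime standing for the variable of the $j$-th literal. The bit $s_j$ is 1 if that literal is positive, and 0 otherwise. An integer $x$ *passes* the test if $x\equiv s_j\pmod{p_j}$ for some $j$.

**Lemma 6.** $\Phi$ is satisfiable iff some integer passes all tests. ■

**Lemma 7.** From the circuit one can compute in polynomial time a family of grids $g^j_{i,b}$, for $j\le3$ and $i\le m$, with the following properties. There are a unit vector $e$, a set $S\subseteq\{0,1\}^m$, and a map $\alpha\mapsto(p_j(\alpha),s_j(\alpha))_{j\le3}$ from $S$ onto the set of tests, such that:

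1. For every integer $x$, we have $xe\in g^j_\alpha$ iff $\alpha\notin S$ or $x\equiv s_j(\alpha)\pmod{p_j(\alpha)}$.
2. A vector that lies in $g^1_\alpha\cup g^2_\alpha\cup g^3_\alpha$ for every $\alpha$ is an integer multiple of $e$. ■

Each test is thus offered by some clean instance. A selector picks a literal of each test, and its glb can be nonempty only if these picks are consistent.

## 7. Size and Approximation of Clean Answers

The two constructions make the certain answer large in different ways. By Theorem 1(a), both bounds below are optimal up to the exponent of $n$.

**Theorem 4.** There is a $\delta>0$ such that each of the following holds for instances $D_0$ of arbitrarily large size $n$.

(a) For $\Sigma_1,\mathcal Q_1$ over $\mathbf W$, the certain answer is a single value $G\neq\bot$. Every value $a$ with $\bot\ne a\preceq G$ has at least $2^{2^{n^\delta}}$ states.

(b) For $\Sigma_3,\mathcal Q_3$ over $\mathbf G$, the certain answer has at least $2^{2^{n^\delta}}$ tuples. ■

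For a monotone query, [6] proposes a polynomial-time under-approximation lying between $\mathcal Q(D_0)$ and the certain answer. On the instances in (a), the query returns $\{\bot\}$ on the dirty data. The certain answer is strictly more informative, yet no under-approximation of size below $2^{2^{n^\delta}}$ improves on $\{\bot\}$.

The running time cannot be blamed on the size of the output alone, and it is just as hard to recognize when an approximation is exact.

**Proposition 5.** Consider $\Sigma_1,\mathcal Q_1$ over $\mathbf T$.

(a) There is a $\delta>0$ such that no algorithm computing certain answers runs in time $O(2^{2^{n^\delta}})$ on all inputs whose certain answer is $\{\bot\}$.

(b) Let $U$ be any polynomial-time function with $\mathcal Q_1(D_0)\sqsubseteq U(D_0)\sqsubseteq\mathit{Cert}_{\mathcal Q_1}(D_0)$ for all $D_0$. Deciding whether $\mathit{Cert}_{\mathcal Q_1}(D_0)\sqsubseteq U(D_0)$ is 2EXPTIME-complete. ■

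A second under-approximation in [6] evaluates a monotone query on the glb of all clean instances. No efficiency is claimed for it there. It can in fact be much harder to evaluate than the exact answer.

**Proposition 6.** Consider $\Sigma_1$ over $\mathbf T$ and the monotone query $\mathcal Q'=\pi_K\,\sigma_{V\Join_\preceq V}\,\sigma_{\top\preceq K}(R)$. Then $\mathrm{CERT}(\Sigma_1,\mathcal Q')$ is in coNP. Deciding whether $\mathcal Q'$ has a nonempty answer on the glb of all $(D_0,\Sigma_1)$-clean instances is 2EXPTIME-complete. ■

## 8. Conclusions

Over polynomial domains, the worst-case data complexity of membership in the certain answer is exactly 2EXPTIME. Over strongly polynomial domains it is exactly coNEXPTIME. Both bounds are attained in settings where each clean instance is produced in polynomial time, so the cost comes from taking the greatest lower bound.

This limits what declarative implementations can achieve. Brave and cautious reasoning with a fixed function-free disjunctive program have data complexity within the second level of the polynomial hierarchy [9]. The problems in Theorem 2 lie outside PSPACE, so they have no polynomial-time reduction to such reasoning. This is compatible with the use of logic programs to specify the clean instances themselves [4].

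Our lower bounds use structured values and do not apply to matching by plain set union or interval hull. We also do not claim that the bound for distributive lattices is tight. It would be useful to identify conditions on a lattice, weaker than distributivity, that rule out the doubly exponential behavior.

## Appendix A. Proofs

**Proof of Lemma 1:** A tuple $t$ is covered iff some selector $f$ has $t\preceq f(D)$ for all clean $D$, that is, iff $t\preceq u_f$ for some $f$. There are finitely many selectors, so the maximal covered tuples are the maximal $u_f$, and every covered tuple lies below one of them. A set of tuples is a $\sqsubseteq$-lower bound of all the $\mathcal Q(D)$ iff all its tuples are covered. The maximal covered tuples therefore form a reduced lower bound that dominates every lower bound. ■

**Proof of Proposition 1:** There are at most $n$ cells. Attach to each cell a set of cells, initially its own singleton. When two cells are matched, replace both sets by their union. By induction, the value of a cell is the lub of the initial values of the cells in its set. A step matches different values, so the two sets differ and at least one grows. Hence there are at most $n^2$ steps. The sets determine the instance, which gives the bound $2^{n^2}$.

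If lubs of lists take polynomial time, all reachable values have polynomial length, and each step takes polynomial time. To certify that $t$ is not covered, guess a chase sequence ending in a clean $D$, and check that no tuple of $\mathcal Q(D)$ dominates $t$. ■

**Proof of Theorem 1:** Choose a constant $c\ge2$ such that each binary lattice operation, on arguments of length at most $s\ge2$, has a result of length at most $s^c$. Evaluate the lub or glb of $k$ values of length at most $s$ along a balanced binary tree. All intermediate results have length at most
$$s^{\,c^{\lceil\log_2k\rceil}},\tag{2}$$
and the time is polynomial in $k$ and this bound.

For $k,s\le n$, the bound (2) is $2^{n^{O(1)}}$. By Proposition 1, we can therefore search all reachable instances in exponential time, listing the clean ones and their query answers. In particular, we can test in exponential time whether a tuple of exponential length is covered.

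(a) There are at most $2^{n^2}$ clean instances, each with polynomially many answers, so there are $2^{2^{n^{O(1)}}}$ selectors. By (2) with $k\le2^{n^2}$ and $s=2^{n^{O(1)}}$, each $u_f$ is computable in doubly exponential time. Compute them all, and keep the maximal ones by pairwise comparison.

(b) By Lemma 1, $t\notin\mathit{Cert}_{\mathcal Q}(D_0)$ iff $t$ is not covered or $t\prec u_f$ for some $f$. A selector can be guessed in exponential time. Over strongly polynomial domains, $u_f$ is then computable in exponential time.

(c) A *candidate* is a tuple obtained from $t$ by replacing one component $t[A]$ by $t[A]\vee w$, where $w$ is the glb of a nonempty set of values of $D_0$ from the domain of $A$, and $w\not\preceq t[A]$. Every candidate is strictly above $t$. There are exponentially many candidates, and by (2) they can be listed in exponential time.

Suppose that $t$ is covered but not maximal. Then $t\prec u_f$ for some $f$, so $u_f[A]\not\preceq t[A]$ for some $A$. The value $u_f[A]$ is a glb of lubs of initial values. By distributivity, it is a lub of glbs of initial values. One of these glbs $w$ satisfies $w\not\preceq t[A]$. The corresponding candidate lies below $u_f$ and is covered. Hence $t$ belongs to the certain answer iff $t$ is covered and no candidate is covered. ■

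**Proof of Lemma 2:** A key can only change from an integer to $\top$, and $t_*$ always has key $\top$. In a clean instance, all tuples with key $\top$ agree on each $V_j$, since otherwise an MD is applicable.

(1) For each $i$, match the keys of $t_i$ and $t_{i,\alpha_i}$. The remaining integer keys are distinct and even, so none is similar to the key of another tuple. Continue the chase in any order. All further steps match $V_j$-values among tuples with key $\top$. Their final common value dominates their initial values and is a lub of some of them. It therefore equals $g^j_\alpha$.

(2) Suppose that $t_{i,0}$ and $t_{i,1}$ both retain their keys in $D$. The key of $t_i$ can change only by being matched with one of these two keys, which would then change as well. So $t_i$ also retains its key, and the MD for $K$ is applicable to $t_i,t_{i,0}$. This contradicts the cleanness of $D$. For each $i$ we can thus pick $\alpha_i$ such that $t_{i,\alpha_i}$ has key $\top$ in $D$. Values only grow, so $g^j_{i,\alpha_i}\preceq v^j_D$ for all $i$ and $j$.

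The remaining claims follow from $\mathcal Q_r(D)=\{v^1_D,\dots,v^r_D\}$ and Lemma 1. ■

**Proof of Proposition 2:** A homomorphism $h:A\to B$ satisfies $h(A(u))=B(u)$ whenever $A(u)$ is defined. So there is at most one homomorphism from a trim automaton to a given automaton. Homomorphisms in both directions between trim automata are therefore inverse isomorphisms, and $\preceq$ is a partial order. Its least element is the automaton without states, which is the only trim automaton with empty language.

*Lubs.* Given $A_1,\dots,A_k$, take their disjoint union. Let $\sim$ be the least equivalence on its states such that two transitions with the same symbol and equivalent arguments have equivalent targets. It is computed in polynomial time by repeatedly merging classes. Let $J$ be the quotient, where a class is final if it contains a final state. Then $J$ is deterministic, and each $A_i$ maps homomorphically to $J$. Every state of $J$ is the image of a useful state, so $J$ is trim.

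Suppose all $A_i$ map homomorphically to $B$. Since $B$ is deterministic, the kernel of the combined map has the closure property defining $\sim$. It thus contains $\sim$, and the map factors through $J$. So $J$ is the lub.

*Glbs.* Take the product of $A_1,\dots,A_k$, where a state is final if all its components are, and restrict it to its useful states. The result $I$ is trim, has language $\bigcap_i\mathcal L(A_i)$, and maps to each $A_i$ by projection.

Suppose a trim $B$ maps to all $A_i$. Each state of $B$ is $B(u)$ for a subterm $u$ of a term accepted by $B$, and hence by all $A_i$. Its image $(A_1(u),\dots,A_k(u))$ in the product is therefore useful. So $B\preceq I$, and $I$ is the glb.

For $k=2$ the product has polynomial size. To find its useful states, first discard the unreachable states and their transitions, and then search backwards from the final states. Neither construction introduces new symbols, so $\mathbf W$ is a sublattice.

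*Encodings.* Number the states one at a time. Among the transitions with numbered arguments and an unnumbered target, take the one with the lexicographically least left side, and give its target the next number. This numbers all states of a trim automaton in polynomial time and is invariant under isomorphism. The sorted lists of transitions and final states give a unique encoding. ■

**Proof of Lemma 3:** Alternating exponential space equals 2EXPTIME [8]. Fix a language in this class. From a word $w$ we can construct, in polynomial time, a number $m\ge2$ in unary and an alternating one-tape machine $N$ that stores $w$ in its control. Started at cell 0 of a blank tape, $N$ stays within cells $0,\dots,2^m-1$, and it accepts iff $w$ is in the language. We use two standard normalizations. A universal state branches to two states without changing the tape or the head. There is one accepting state, entered only with a blank tape and the head at cell 0.

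The program simulates $N$ backwards. Its control states include those of $N$, and $q_{\rm start}$ is the accepting state. The address is the head position in binary, with bit 1 least significant. For $1\le j\le m$, the sequence
$$\mathrm{flip}(1,1),\ \dots,\ \mathrm{flip}(j-1,1),\ \mathrm{flip}(j,0)$$
increments the address whenever it can be executed. Exactly one of these sequences can be executed on each address below $2^m-1$. Exchanging 0 and 1 in the second arguments gives sequences for decrementing.

Suppose that in an existential state $q$, the machine may read $a$, write $a'$, move its head, and enter $q'$. For each of the sequences that reverses this head movement, add a chain of unary rules from $q'$ to $q$ through new states. The chain executes the sequence and then $\mathrm{put}(a',a)$. If the head does not move, use the empty sequence. For a universal state $q$ with successors $q_1,q_2$, add the binary rule $(q_1,q_2,q)$.

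These rules are the inductive definition of acceptance. A configuration whose state belongs to $N$ is derivable iff it is the root of a finite computation tree, within the $2^m$ cells, whose leaves are all the normalized accepting configuration.

Finally, add a chain from the initial state of $N$ to a new state $q_{\rm goal}$. It executes $\mathrm{flip}(i,0),\mathrm{flip}(i,1)$ for each $i$ in turn, which is possible exactly at address $0^m$. The program succeeds iff $N$ accepts. For a language in EXPSPACE, take $N$ deterministic, so that no binary rules are needed. ■

**Proof of Lemma 4:** Say that a term $u$ *represents* $(q,h,\mu)$ if
$$B_\alpha(u)=(q,\ \mathrm{dist}(h,\alpha),\ \mu(\alpha))\quad\text{for every }\alpha,$$
where dist is Hamming distance. The term $u_0=\mathsf{init}_m(\cdots\mathsf{init}_1(\epsilon)\cdots)$ represents the initial configuration.

Consider a term whose top symbol is a rule $\rho$ and whose arguments represent configurations. We claim that all $B_\alpha$ are defined on it iff $\rho$ applies to those configurations, and that it then represents the result. The control states are checked directly by the transitions. For the other components there are three cases.

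- *The operation is $\mathrm{flip}(i,b)$.* If $h_i=b$, flipping increases the distance to $\alpha$ by one when $\alpha_i=b$, and decreases it by one otherwise. These are the transitions of $B_\alpha$, and the new distance lies in $\{0,\dots,m\}$. If $h_i\ne b$, the automaton $B_h$ would have to decrease distance 0, so it is undefined.
- *The operation is $\mathrm{put}(a,a')$.* Only $B_h$ has distance 0. It checks and updates $\mu(h)$, and all other automata keep their symbols.
- *The rule is binary.* Let the arguments have addresses $h,h'$ and memories $\mu,\mu'$. All automata are defined iff $\mathrm{dist}(h,\alpha)=\mathrm{dist}(h',\alpha)$ and $\mu(\alpha)=\mu'(\alpha)$ for every $\alpha$. Taking $\alpha=h$ shows that this holds iff $h=h'$ and $\mu=\mu'$.

By the claim and induction on derivations, every derivable configuration is represented by a term.

Conversely, let all $B_\alpha$ be defined on $u$. We show by induction that $u$ is a proper subterm of $u_0$, or represents a configuration derivable with one step per occurrence of a rule symbol. This is clear for $\epsilon$. If the top symbol is $\mathsf{init}_i$, its argument has control state $c_{i-1}\notin C$. The argument is then the corresponding proper subterm of $u_0$, and $u$ is a subterm of $u_0$. If the top symbol is a rule, its arguments have control states in $C$. They therefore represent derivable configurations, and the claim applies.

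No $B_\alpha$ reaches $z$ or accepts a proper subterm of $u_0$. Hence a term is accepted by all $B_\alpha$ iff it represents a derivable configuration with state $q_{\rm goal}$ and blank memory. ■

**Proof of Lemma 5:** Since $m\ge2$, each option $\ell$ belongs to a link $\lambda$. The automaton $g_\ell$ accepts $\mathsf{keep}_\ell(\mathsf{name}_{p,\lambda}(\epsilon))$ for every $p\in P$, so it is trim. Its only binary symbols are binary rules.

Fix $\alpha$. Let $U_\alpha$ have states $P$, final states $F$, and the union of the transitions of the automata $g_{i,\alpha_i}$. It is deterministic and trim, and it is an upper bound of these automata through the identity map on $P$.

Let $B$ be any upper bound, with homomorphisms $h_i:g_{i,\alpha_i}\to B$. For $i\ne i'$, put $\lambda=\{(i,\alpha_i),(i',\alpha_{i'})\}$. For every $p\in P$,
$$h_i(p)=B(\mathsf{name}_{p,\lambda}(\epsilon))=h_{i'}(p).$$
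So all $h_i$ are the same map, and this map is a homomorphism from $U_\alpha$ to $B$. Thus $g_\alpha=U_\alpha$.

The symbol $\mathsf{keep}_\ell$ is absent from $U_\alpha$ when $\alpha$ does not choose $\ell$. The symbol $\mathsf{name}_{p,\lambda}$ is absent when $\alpha$ chooses neither option of $\lambda$. Such an $\alpha$ exists because the two options have different indices. A term accepted by every $U_\alpha$ therefore contains none of these symbols. On terms without them, $U_\alpha$ and $B_\alpha$ agree. By Proposition 2,
$$\mathcal L(G)=\bigcap_\alpha\mathcal L(U_\alpha)=\bigcap_\alpha\mathcal L(B_\alpha).\qquad\blacksquare$$

**Proof of Theorem 2:** Given $M$, the family $g$ and the instance $D_g$ are computable in polynomial time. By Lemma 2, the certain answer is $\{G\}$. By Lemmas 4 and 5 and Proposition 2, $G=\bot$ iff $M$ does not succeed. Both lower bounds follow from Lemma 3, since 2EXPTIME and EXPSPACE are closed under complement. The upper bound for $\mathbf T$ is Theorem 1(a).

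For the upper bound over $\mathbf W$, take an arbitrary input $D_0,a$. For a clean $D$, the answer $\mathcal Q_1(D)$ has at most one value. In exponential time, list these answers, and reject if $a$ is not covered. Otherwise each answer is a singleton $\{v_D\}$, and $a\preceq G$ for $G=\bigwedge_Dv_D$. It remains to decide whether $G\preceq a$. We claim that this holds iff

1. $\mathcal L(G)\subseteq\mathcal L(a)$, and
2. $a(u)=a(u')$ for all words $u,u'$ that reach the same state of $G$.

Necessity is immediate. For sufficiency, trimness and (1) imply that $a(u)$ is defined whenever $G(u)$ is. By (2), the map $G(u)\mapsto a(u)$ is well defined. It preserves transitions, and by (1) it preserves final states.

Recall that $G$ is the useful part of the product of the $v_D$. A violation of (1) is a word accepted by all $v_D$ but not by $a$. A violation of (2) consists of words $u,u',w$ such that $a(u)\ne a(u')$, while every $v_D$ accepts $uw$ and satisfies $v_D(u)=v_D(u')$. These words can be guessed letter by letter, storing a constant number of states per automaton. This takes nondeterministic exponential space, and Savitch's theorem gives membership in EXPSPACE. ■

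**Proof of Proposition 3:** In each case we recover statements (1) and (2) of Lemma 2, for the same family $g$.

(a) Treat each tuple $(k,v)$ of $D_g$ as one value of the product lattice. Two values are similar if their keys are. Use the MD $R[A]\approx R[A]\rightarrow R[A]\rightleftharpoons R[A]$. Enforcing it on $t_i,t_{i,\alpha_i}$ turns both into $(\top,g_{i,\alpha_i})$. The rest of the proof of (1) and (2) is unchanged. For the identity query, $(\top,a)$ is therefore covered iff $a\preceq G$. So $(\top,\bot)$ belongs to the certain answer iff $G=\bot$.

(b) Use $R(A,B,V)$, with flat lattices for $A$ and $B$. The three MDs match $B$ when the $A$-values are equal, match $A$ when the $B$-values are equal, and match $V$ when both are equal. The query is $\pi_V\sigma_{A=\top}\sigma_{B=\top}(R)$. The tuples are
$$t_*=(\top,\top,\bot),\qquad t_i=(2i,2i,\bot),$$
$$t_{i,0}=(2i,2i+1,g_{i,0}),\qquad t_{i,1}=(2i+1,2i,g_{i,1}).$$

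For (1), enforce the applicable MD on each pair $t_i,t_{i,\alpha_i}$, which puts $\top$ in column $A$ or $B$ of both tuples. Matching each of them with $t_*$ puts $\top$ in the other column. Every unchosen tuple now has an $A$-value and a $B$-value that are unique in their columns. The remaining steps give all tuples with $A=B=\top$ the value $g_\alpha$.

For (2), comparison with $t_*$ shows that in a clean instance a tuple with $\top$ in one of $A,B$ has $\top$ in both. The first step changing $t_i$ on $A$ or $B$ must involve $t_{i,0}$ or $t_{i,1}$, and it puts $\top$ in that tuple too. If neither of those tuples ever acquired $\top$, all three would retain their $A$- and $B$-values. The first MD would then remain applicable to $t_i,t_{i,0}$. Thus, for each $i$, some $t_{i,b}$ ends with $A=B=\top$, and (2) follows as before. ■

**Proof of Proposition 4:** Empty grids are ignored in a lub and make a glb empty. The lub of nonempty grids $a_1+H_1,\dots,a_k+H_k$ is
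$$a_1+\sum_iH_i+\sum_i\mathbb Z(a_i-a_1).$$
If the columns of $M_i$ generate $H_i$, their intersection is obtained from the integer solutions of
$$a_1+M_1z_1=\dots=a_k+M_kz_k.$$
One can decide solvability of such a system in polynomial time and, if it is solvable, compute one solution and a basis of the homogeneous integer solutions [16; 22, Chapter 5]. So the intersection is a grid and is computable in polynomial time.

For a unique encoding of $a+H$, list the coordinates on which some member is nonzero, the Hermite normal form basis of $H$, and the reduction of $a$ modulo that basis. These are also computable in polynomial time [16]. ■

**Proof of Lemma 6:** Let $\tau$ be a satisfying assignment. Finitely many primes stand for variables of $\Phi$, and each stands for only one. The Chinese remainder theorem gives an $x$ with $x\equiv\tau(v)\pmod p$ whenever $p$ stands for $v$. This $x$ passes all tests.

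Conversely, let $x$ pass all tests. Fix one prime $p_v$ standing for each variable $v$, and make $v$ true iff $x\equiv1\pmod{p_v}$. For each clause, $x$ passes the test formed with these primes. The corresponding literal is true. ■

**Proof of Lemma 7:** Given the circuit, being a test is an NP property: guess the clause number and primality certificates [21]. All tests have polynomial length. By the Cook–Levin construction, we can compute a 3CNF formula $\Psi$ in variables $y_1,\dots,y_m$, with $m\ge2$, whose satisfying assignments project onto exactly the binary encodings of the tests. We may assume that every clause has exactly three literal occurrences. Let $S$ be the set of satisfying assignments. The components of the encoded tuple are linear in the assignment:
$$p_j(\alpha)=\sum_i\beta^j_i\alpha_i,\qquad s_j(\alpha)=\sum_i\gamma^j_i\alpha_i,$$
where each coefficient is zero or a power of two.

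*Step 1: computing the congruences.* Let $E$ be the free abelian group generated by $e$ and a set $Y$ of auxiliary generators. The set $Y$ consists of $u_1,\dots,u_{m-1}$, of $w_0,\dots,w_{m-1}$, and of two generators $z_{c,1},z_{c,2}$ for each clause $c$ of $\Psi$. We use the conventions
$$u_0=u_m=w_m=0,\qquad z_{c,0}=e,\qquad z_{c,3}=0.$$
Let $H^j_{i,b}\subseteq E$ be the subgroup generated by:

- $u_{i-1}-u_i+b\beta^j_ie$;
- $w_i-w_{i-1}+b\gamma^j_ie$;
- $z_{c,k-1}-z_{c,k}$, for each $c$ and $k$ such that setting $y_i=b$ falsifies the $k$-th literal of $c$.

Put $H^j_\alpha=\sum_iH^j_{i,\alpha_i}$. We determine when $w_0$ plus an integer combination of its generators is a multiple of $e$.

The $u$-coordinates vanish iff all generators of the first kind have the same coefficient $\kappa$. The $w$-coordinates vanish iff all generators of the second kind have coefficient 1. The coordinates $z_{c,1},z_{c,2}$ vanish iff the three generators for $c$ have the same coefficient $\kappa_c$, where an absent generator has coefficient 0. So $\kappa_c$ is arbitrary if $\alpha$ falsifies $c$, and is 0 otherwise. The coefficient of $e$ is then $\kappa\,p_j(\alpha)+s_j(\alpha)+\sum_c\kappa_c$. Consequently,
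$$\{x\in\mathbb Z\mid xe\in w_0+H^j_\alpha\}=\begin{cases}s_j(\alpha)+p_j(\alpha)\mathbb Z&\text{if }\alpha\in S,\\ \mathbb Z&\text{otherwise.}\end{cases}\tag{3}$$

*Step 2: removing the auxiliary coordinates from the glb.* We use links as in Section 5. Take the free abelian group generated by $e$ and by a copy $y^\lambda$ of each $y\in Y$ for each link $\lambda$. Let $\theta$ be the homomorphism from this group to $E$ with $\theta(e)=e$ and $\theta(y^\lambda)=y$. For an option $\ell$, let $E_\ell$ be generated by $e$ and all $y^\lambda$ with $\ell\in\lambda$. Then $\theta$ maps $E_\ell$ onto $E$. Define
$$g^j_\ell=\{x\in E_\ell\mid\theta(x)\in w_0+H^j_\ell\}.$$
This is a nonempty grid. It is described by a linear system of polynomial size, so its encoding is computable in polynomial time.

Put $E_\alpha=\sum_iE_{i,\alpha_i}$. We claim that
$$g^j_\alpha=\{x\in E_\alpha\mid\theta(x)\in w_0+H^j_\alpha\}.\tag{4}$$
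The right side is a grid containing every $g^j_{i,\alpha_i}$, so it contains $g^j_\alpha$.

For the converse, write $g^j_\alpha=a+H$, where $a=w_0^\lambda$ for a link $\lambda$ containing a chosen option. We have $H\subseteq E_\alpha$. For each chosen option $\ell$, the group $H$ contains $E_\ell\cap\theta^{-1}(H^j_\ell)$. It follows that $\theta(H)\supseteq H^j_\alpha$, and that $y^\lambda-y^{\lambda'}\in H$ whenever $\lambda$ and $\lambda'$ share a chosen option.

If $\lambda$ and $\lambda'$ contain different chosen options $\ell$ and $\ell'$, then $\{\ell,\ell'\}$ is a link sharing a chosen option with each of them. So again $y^\lambda-y^{\lambda'}\in H$. These differences generate $E_\alpha\cap\ker\theta$, which is therefore contained in $H$.

Now let $x$ belong to the right side of (4). There is an $h\in H$ with $\theta(h)=\theta(x-a)$. Then $x-a-h\in E_\alpha\cap\ker\theta\subseteq H$, so $x\in a+H$. This proves (4).

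Equations (3) and (4) give property 1. For each link $\lambda$, some $\alpha$ chooses neither of its options, and then every vector of $E_\alpha$ vanishes on all coordinates $y^\lambda$. Hence $\bigcap_\alpha E_\alpha=\mathbb Ze$, which gives property 2. ■

**Proof of Theorem 3:** Membership follows from Theorem 1(b) and Proposition 4. For hardness, construct $D_g$ from the family in Lemma 7. By Lemma 2, $\bot$ is covered. So $\bot$ fails to belong to the certain answer iff some nonempty grid is covered. Singletons are grids, so this happens iff some vector lies in $g^1_\alpha\cup g^2_\alpha\cup g^3_\alpha$ for all $\alpha$. By Lemma 7, such a vector exists iff some integer passes all tests. By Lemma 6, $\bot$ thus belongs to the certain answer iff $\Phi$ is unsatisfiable. ■

**Proof of Theorem 4:** (a) For large $m$, take a deterministic machine of size polynomial in $m$ that uses at most $2^m$ cells. It marks off $2^{m-1}$ cells, runs a binary counter on them through all its values, erases the tape, and accepts. Apply the constructions of Lemmas 3 and 5. We obtain an instance over $\mathbf W$ of size $n\le m^{O(1)}$, with certain answer $\{G\}$ and $G\ne\bot$.

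Every successful derivation traces the machine's run backwards. By Lemmas 4 and 5, every word in $\mathcal L(G)$ has length at least $2^{2^{m-1}}$. If $\bot\neq a\preceq G$, then $\emptyset\ne\mathcal L(a)\subseteq\mathcal L(G)$. A shortest word accepted by $a$ visits no state twice, so $a$ has at least $2^{2^{m-1}}$ states.

(b) Let $\Phi$ consist of the clauses $v\vee\neg v\vee v$ for $2^k$ consecutive variables $v$. It has a circuit of size polynomial in $k$, so Lemma 7 gives an instance of size $n\le k^{O(1)}$. Fix a prime $p_v$ standing for each $v$. Every truth assignment $\tau$ satisfies $\Phi$. The proof of Lemma 6 therefore gives an integer $x_\tau$ that passes all tests and has $x_\tau\equiv\tau(v)\pmod{p_v}$ for all $v$. The grid $\{x_\tau e\}$ is covered, so it lies below a member of the certain answer.

For each $v$, some $\alpha\in S$ encodes the test $(p_v,1,p_v,0,p_v,1)$. A covered grid is contained in a single $g^j_\alpha$, so all integers $x$ with $xe$ in that grid are congruent modulo $p_v$. No covered grid can therefore contain $x_\tau e$ for two different assignments $\tau$. The certain answer has at least $2^{2^k}$ members.

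In both cases, the stated bound follows for a sufficiently small $\delta>0$. ■

**Proof of Proposition 5:** (a) By the time hierarchy theorem, some language in 2EXPTIME is not decidable in time $O(2^{2^N})$ on inputs of length $N$. By Theorem 2, it reduces to the question of whether the certain answer is $\{\bot\}$. For large $N$, the instances produced have size at most $N^c$, for a constant integer $c\ge1$. Put $\delta=1/(2c)$. An algorithm as in the statement could be run with a clock, answering no if it exceeds the bound or returns anything other than $\{\bot\}$. This would decide the language in time $2^{O(2^{\sqrt N})}$, a contradiction.

(b) Membership follows from Theorem 1(a). By Theorem 2, $U$ cannot be exact on every instance. Fix an instance $D^-$ on which it is not exact.

Given a memory program, construct $D_g$ and compute $U(D_g)$. This set is nonempty because $\mathcal Q_1(D_g)=\{\bot\}$. If it contains a value other than $\bot$, then $G\ne\bot$, and we output $D^-$. Otherwise $U(D_g)=\{\bot\}$, and we output $D_g$. In both cases, $U$ is exact on the output iff $G=\bot$, that is, iff the program fails. ■

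**Proof of Proposition 6:** Every answer to $\mathcal Q'$ is a subset of $\{\top\}$. A tuple thus belongs to the certain answer iff it equals $\top$ and is covered. This is in coNP by Proposition 1.

The glb of all clean instances is the certain answer to the identity query. By Theorem 1(a), it can be computed, and $\mathcal Q'$ evaluated on it, in doubly exponential time. For $D_g$, Lemmas 1 and 2 show that its only tuple with key $\top$ is $(\top,G)$. The selection $\sigma_{V\Join_\preceq V}$ keeps this tuple iff $G\ne\bot$. For the family in Lemma 5, this holds iff the memory program succeeds, which is 2EXPTIME-hard by Lemma 3. ■
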